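# Online Local Learning with Quantum Labelings

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Local observations are usually explained by a hidden *global* assignment: every team has a strength, every user has a taste, and an encounter depends only on the labels of its participants. Christiano (2014a) asks when a learner can predict as well as the best assignment without ever finding it. But some sources of local data have no global assignment behind them. If the items are measurements on a quantum system, then every presented pair yields a pair of labels, although these need not come from any joint labeling of all the items. How hard is it to predict as well as the best source of this kind?

We answer this question up to constant factors in the two regimes that Christiano considers: pairs with up to as many labels as items, and larger sets with few labels. In both, the semidefinite programming (SDP) algorithms designed for the classical problem are minimax optimal, even among learners with unlimited time. For pairs with $k$ labels, the number of rounds needed per item rises from $\log k$ to $k$.

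The proof rests on a construction that lets two entangled parties reveal any entry of a table using logarithmically short answers. It also gives a two-server private information retrieval scheme in which entangled servers and a classical user exchange only logarithmically many bits.

## 2. Problem statement

We use the protocol of Christiano (2014a). There is an ordered set $\mathcal U$ of $n$ items, a set $\mathcal L$ of $k\ge2$ labels, and an integer $r\ge2$. In round $t=1,\dots,T$:

- Nature selects a set $X^t$ of $r$ items.
- The learner announces a distribution $q^t$ over maps $X^t\to\mathcal L$.
- Nature assigns each such map $a$ a payoff $p^t(a)\in[-1,1]$. The learner earns the expectation $p^t(q^t)$.

Only the benchmark changes. A *quantum labeling* $E$ assigns to each item $x$ a projective measurement on $\mathbb C^N$, that is, orthogonal projections $(E_x^a)_{a\in\mathcal L}$ that sum to $I$. The dimension $N$ is finite but unrestricted. Given $X=\{x_1<\dots<x_r\}$, the benchmark starts from the maximally mixed state, performs the $r$ measurements in order, and plays their outcomes. Writing $\tau=\frac1N\operatorname{tr}$, it plays the distribution

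$$E|_X(a_1,\dots,a_r)=\tau\left(E_{x_r}^{a_r}\cdots E_{x_2}^{a_2}E_{x_1}^{a_1}E_{x_2}^{a_2}\cdots E_{x_r}^{a_r}\right).$$

If all the projections commute, $E$ is just a random labeling $\ell:\mathcal U\to\mathcal L$. For $r=2$ the formula becomes $\tau(E_x^aE_y^b)$, so the order is irrelevant. This is also the distribution produced by two separated parties who share a maximally entangled state and measure $E_x$ and the transpose of $E_y$.

The regret of a learner $A$ is

$$\mathrm{Regret}(A)=\sup_E\sum_{t=1}^Tp^t\left(E|_{X^t}\right)-\sum_{t=1}^Tp^t\left(q^t\right).$$

Let $\mathrm{Regret}^*$ be the smallest worst-case expected regret of any learner, efficient or not. Against ordinary labelings the corresponding quantity is $\mathcal O(\sqrt{n\log(k)T})$ for every $r$.

Our results, proved in the appendix, are as follows.

- For $r=2$, $k\le n$ and $T\ge nk$ (Theorems 3 and 5),
$$\tfrac18\sqrt{nkT}\le\mathrm{Regret}^*\le4\sqrt{nkT}.$$
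- For fixed $r\ge3$ and fixed $k$, with $n\ge r$ and $T\ge n^{\lceil r/2\rceil}$ (Theorems 4 and 5),
$$\mathrm{Regret}^*=\Theta\left(\sqrt{n^{\lceil r/2\rceil}T}\right).$$
- Two non-communicating entangled servers holding a $D$-bit database can let a user privately retrieve any bit, without error, using $4\lceil\log_2(D+1)\rceil$ bits of classical communication in total (Theorem 6).

Thus both questions of Christiano (2014a) have unconditional negative answers for quantum labelings. We do not settle those questions for ordinary labelings.

## 3. Existing work and entanglement

SDP learners for local prediction were introduced by Hazan et al. (2012) and Christiano (2014b). Awasthi et al. (2015) improved the analysis of the latter to regret $\mathcal O(\sqrt{nkT})$. They also showed that, under the planted clique conjecture, no polynomial-time learner can improve the exponent of $k$. Our upper bound is their analysis, combined with Christiano's reduction from tuples to pairs and the observation that quantum labelings are feasible for the SDP. The lower bounds are the new part.

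Christiano (2014a) suggests that the same SDP might give logarithmic dependence on $k$. Theorem 3 shows that no regret bound against its whole feasible set can do so. This remains true after adding every constraint that is valid for noncommuting measurements, such as those of the hierarchy of Navascués et al. (2008). For quantum learning, Aaronson et al. (2018) treat an unknown state under known measurements, with regret that depends on the dimension. Here the measurements are unknown and the dimension is arbitrary.

For two parties with binary labels and XOR payoffs, entangled strategies are described exactly by an SDP [Tsirelson (1987)]. With more labels they can greatly outperform classical strategies [Junge and Palazuelos (2011); Buhrman et al. (2012)]. A regret lower bound needs more than an advantage in one game: it needs a fixed list of tests on which all sign patterns can be realized. Our tests use the inner product decoding of the hidden matching game in Buhrman et al. (2012). Our signs come from anticommutation, as in the magic square [Mermin (1990); Arkhipov (2012)].

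The closest construction that we know is due to Slofstra and Zhang (2024). They use small cancellation to find possibly infinite-dimensional operator solutions of parity constraints on graphs. There a vertex of degree $d$ needs about $d$ bits to report its edges, whereas ours needs $\log_2d+1$. Our finite-dimensional solution was suggested by the theory of special cube complexes [Haglund and Wise (2008)], where one attaches a generator to each hyperplane. The proof does not use that theory.

The best bound we know of for classical two-server private information retrieval is $D^{\mathcal O(\sqrt{\log\log D/\log D})}$ bits [Dvir and Gopi (2016)]. Earlier quantum schemes, such as those of Kerenidis and de Wolf (2004) and Kerenidis et al. (2016), require a quantum user. The latter work obtains very short messages from entanglement between the user and a single server, but is private only if the server follows the protocol. In our scheme the user and all messages are classical, and privacy holds against arbitrary non-communicating servers.

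Two cases remain open. For $r\ge3$ we have not determined the dependence on $k$. Also, our lower bound for $r\ge3$ uses the disturbance that one measurement causes to the next, so it does not apply to $r$ separated entangled parties.

## 4. Appendix

### 4.1. Storing a table in noncommuting measurements

Let $Q$ be a finite vector space over $\mathbb F_2$. A *character* of a subspace $W\subseteq Q$ is a homomorphism $\chi:W\to\{+1,-1\}$, and there are $|W|$ of them. We write $\mathsf X_i$ and $\mathsf Z_i$ for the Pauli matrices acting on qubit $i$.

**Lemma 1** *Let $w:Q\setminus\{0\}\to\{+1,-1\}$ be any table. For every $h\in Q$ and every subspace $W\subseteq Q$ there is a real projective measurement $E_{h,W}$ on $|Q|+\log_2|Q|$ qubits, whose outcomes are the characters of $W$, such that the following holds. If $f=h+h'$ is a nonzero element of $W\cap W'$, and $(\chi,\chi')$ is drawn with probability $\tau(E^{\chi}_{h,W}E^{\chi'}_{h',W'})$, then with probability one*

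$$\chi(f)\chi'(f)=w(f).$$

**Proof**

Order $Q$ arbitrarily and take one qubit for each of its elements. For $g\in Q$, let

$$\Gamma_g=\mathsf X_g\prod_{g'<g,\ w(g+g')=-1}\mathsf Z_{g'}.$$

These are real symmetric matrices with $\Gamma_g^2=I$. For $g'<g$, the only factors of $\Gamma_g$ and $\Gamma_{g'}$ that can fail to commute are $\mathsf Z_{g'}$ in the first and $\mathsf X_{g'}$ in the second. Hence

$$\Gamma_g\Gamma_{g'}=w(g+g')\,\Gamma_{g'}\Gamma_g\qquad\text{for all }g\ne g'.\tag{1}$$

Add a register with basis $\{|g\rangle:g\in Q\}$, and define

$$C_h=\sum_{g}|g\rangle\langle g|\otimes\Gamma_{g+h},\qquad S_f=\sum_g|g+f\rangle\langle g|\otimes I,\qquad U_h(f)=C_hS_fC_h.$$

All of these are real symmetric involutions. Since $C_h^2=I$, we have $U_h(f)U_h(f')=U_h(f+f')$. By orthogonality of characters, the matrices

$$E^\chi_{h,W}=\frac1{|W|}\sum_{f\in W}\chi(f)\,U_h(f)$$

form a projective measurement, and $U_h(f)=\sum_\chi\chi(f)E^\chi_{h,W}$ for every $f\in W$.

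Multiplying out the definition gives

$$U_h(f)=\sum_g|g+f\rangle\langle g|\otimes\Gamma_{g+f+h}\Gamma_{g+h}.$$

When $f=h+h'$, the operators for $h$ and $h'$ contain the same two factors in opposite orders:

$$U_h(f)=\sum_g|g+f\rangle\langle g|\otimes\Gamma_{g+h'}\Gamma_{g+h},\qquad U_{h'}(f)=\sum_g|g+f\rangle\langle g|\otimes\Gamma_{g+h}\Gamma_{g+h'}.$$

The indices $g+h$ and $g+h'$ sum to $f$ for every $g$, so (1) gives $U_h(f)=w(f)U_{h'}(f)$. Therefore

$$\mathbb E\left[\chi(f)\chi'(f)\right]=\tau\left(U_h(f)U_{h'}(f)\right)=w(f).$$

A random sign with expectation $w(f)\in\{+1,-1\}$ always equals $w(f)$. ■

### 4.2. The lower bound for pairs

A *test* is an $r$-element set $X$ together with a payoff function $p$ on its labelings. Say that tests $(X_1,p_1),\dots,(X_c,p_c)$ are *$\gamma$-shattered* if for every $b\in\{+1,-1\}^c$ some quantum labeling $E$ satisfies $p_i(E|_{X_i})=\gamma b_i$ for all $i$. The following argument is standard.

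**Lemma 2** *If $c\le T$ tests are $\gamma$-shattered, then $\mathrm{Regret}^*\ge\frac\gamma2\sqrt{cT}$.*

**Proof**

Nature presents each test $J=\lfloor T/c\rfloor\ge T/(2c)$ times, each time multiplying its payoff by a fresh uniform sign. Any remaining rounds have payoff zero. Every learner has expected payoff $0$.

Let $\sigma_i$ be the sum of the signs used with test $i$. Taking $b_i$ to be the sign of $\sigma_i$ gives a quantum labeling with payoff $\gamma\sum_i|\sigma_i|$. Khintchine's inequality gives $\mathbb E|\sigma_i|\ge\sqrt{J/2}$ [Szarek (1976)]. So the expected regret is at least $\gamma c\sqrt{J/2}\ge\frac\gamma2\sqrt{cT}$. ■

**Theorem 3** *Let $r=2$ and $2\le k\le n$. There are at least $nk/16$ tests that are $1$-shattered by quantum labelings on at most $k^2$ qubits. For $T\ge nk$,*

$$\mathrm{Regret}^*\ge\tfrac18\sqrt{nkT}.$$

**Proof**

Choose $d=2^\kappa$ with $2d\le k<4d$, and let $Q=\mathbb F_2^\kappa\times\mathbb F_2^\kappa\times\mathbb F_2$. A *block* consists of $d$ left items and $d$ right items, each side indexed by $\mathbb F_2^\kappa$. To the left item $u$ and the right item $v$ we associate

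$$h_u=(u,0,1),\qquad W_u=\{(\alpha u,y,\alpha):y\in\mathbb F_2^\kappa,\ \alpha\in\mathbb F_2\},$$

$$h'_v=(0,v,0),\qquad W'_v=\{(y,\alpha v,\alpha):y\in\mathbb F_2^\kappa,\ \alpha\in\mathbb F_2\}.$$

Each of these subspaces has $2d\le k$ characters, which we identify with distinct labels. The $d^2$ vectors

$$f_{uv}=h_u+h'_v=(u,v,1)$$

are distinct and nonzero, and $f_{uv}\in W_u\cap W'_v$.

The block has one test for each pair of a left item $u$ and a right item $v$. Its payoff is $\chi(f_{uv})\chi'(f_{uv})$ when the two labels are the characters $\chi$ and $\chi'$, and is $0$ if either label is unused.

Given any signs $b_{uv}$, choose a table with $w(f_{uv})=b_{uv}$. Give the items the measurements $E_{h_u,W_u}$ and $E_{h'_v,W'_v}$ from Lemma 1, with the zero projection for unused labels. Each test then has payoff exactly $b_{uv}$. The number of qubits is $2d^2+2\kappa+1\le k^2$.

Now form $\lfloor n/(2d)\rfloor\ge n/(4d)$ disjoint blocks, and label leftover items arbitrarily. A quantum labeling imposes no relation between the measurements of different items, so all blocks can use the same qubits, each with its own table. This $1$-shatters $c=d^2\lfloor n/(2d)\rfloor$ tests, where $nk/16\le c\le nk$. Apply Lemma 2. ■

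At $k=n$ the learner needs order $n^2$ rounds, so it gains almost nothing over learning each pair separately. The same holds for $k>n$. Take one block with $2d\le n<4d$, and tensor together $j=\lfloor\log k/\log(2d)\rfloor$ copies of the construction with independent tables. This $1$-shatters $jd^2$ tests, giving regret $\Omega(\sqrt{n^2T\log k/\log n})$ for $T\ge jd^2$. Running multiplicative weights separately for each pair gives $\mathcal O(\sqrt{n^2T\log k})$.

### 4.3. The lower bound for larger sets

For larger sets, the intermediate measurements can carry the outcome of the first measurement to the last one, through an address determined by the presented items.

**Theorem 4** *For $n\ge r\ge3$, $k\ge2$ and $T\ge n^{\lceil r/2\rceil}$,*

$$\mathrm{Regret}^*\ge2^{1-r}\sqrt{\lfloor n/r\rfloor^{\lceil r/2\rceil}\,T}.$$

**Proof**

We use only two labels, $+1$ and $-1$. A measurement is then specified by a Hermitian involution $A$, with projections $(I\pm A)/2$.

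Let $m=\lfloor n/r\rfloor$ and $s=\lfloor r/2\rfloor$. Name $rm$ of the items $(j,y)$, for $1\le j\le r$ and $y\in\mathbb Z_m$, so that items with smaller $j$ come first. For each palindrome $(y_1,\dots,y_r)$, take the test with items $(1,y_1),\dots,(r,y_r)$ and payoff $a_1a_r$. There are $m^{\lceil r/2\rceil}$ tests. Fix a desired sign $b(y_1,\dots,y_{\lceil r/2\rceil})$ for each.

Take a qubit $(i,z)$ for each layer $1\le i\le r-1$ and each address $z\in\mathbb Z_m^s$. With $e_1,\dots,e_s$ the standard generators of $\mathbb Z_m^s$, put

$$\delta_j(y)=\begin{cases}y\,e_j& j\le s,\\ -y\,e_{r+1-j}& j>r-s,\\ 0&\text{otherwise.}\end{cases}$$

The first and last items measure single qubits:

$$A_{(1,y)}=\mathsf Z_{(1,\,ye_1)},\qquad A_{(r,y)}=\mathsf Z_{(r-1,\,ye_1)}.$$

For $1<j<r$, let $A_{(j,y)}$ be the product over all $z$ of a gate on the two qubits $(j-1,z)$ and $(j,z+\delta_j(y))$. These pairs of qubits are disjoint. The gate is SWAP, with one exception. For $j=s+1$ it is $\mathrm{SWAP}\cdot(\mathsf X\otimes\mathsf X)$ if $r$ is even and $b(z)=-1$, or if $r$ is odd and $b(z,y)=-1$. Both gates are Hermitian involutions. Conjugation by either moves $\mathsf Z$ from one qubit to the other, and the exceptional gate also negates it.

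Fix a palindrome and write $A_j=A_{(j,y_j)}$. Summing over the outcome of measurement $j$ applies the map $\Lambda_j(Y)=(Y+A_jYA_j)/2$. Hence

$$\mathbb E[a_1a_r]=\tau\left(A_r\,(\Lambda_{r-1}\circ\dots\circ\Lambda_2)(A_1)\right).$$

Expand $(\Lambda_{r-1}\circ\dots\circ\Lambda_2)(A_1)$ as an average of $2^{r-2}$ terms. Each term is $\pm\mathsf Z$ on a single qubit. A conjugation changes the layer by at most one, so only the term that uses all $r-2$ conjugations reaches layer $r-1$. All other terms contribute zero to the trace.

That term has address $(y_1,\dots,y_s)$ just before step $s+1$, so it acquires the desired sign. By the palindrome condition its final address is $y_1e_1=y_re_1$. Therefore

$$\mathbb E[a_1a_r]=2^{2-r}\,b(y_1,\dots,y_{\lceil r/2\rceil}).$$

The tests are $2^{2-r}$-shattered, and Lemma 2 applies. ■

In particular, the ceiling in the exponent of Christiano's algorithm is necessary against quantum labelings.

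### 4.4. The matching upper bound

We include the regret analysis of Awasthi et al. (2015), because we need it against the entire feasible set of the SDP.

**Theorem 5** *There is a deterministic learner with regret at most $4\sqrt{(nk)^{\lceil r/2\rceil}T}$ against quantum labelings. In each round it solves a convex program of size $(nk)^{\mathcal O(r)}$.*

**Proof**

Let $s=\lfloor r/2\rfloor$ and $\lambda=k^{\lceil r/2\rceil}$. Consider the $m\le2n^{\lceil r/2\rceil}$ sequences of items of length $s$ or $r-s$. Our matrices have a row and a column for each pair $(\mathbf x,\mathbf a)$, where $\mathbf x$ is such a sequence and $\mathbf a$ is a sequence of labels of the same length. They therefore split into $m^2$ blocks, each with at most $\lambda$ rows and columns.

Let $\mathcal K$ be the compact convex set of real positive semidefinite matrices in which the entries of each block form a probability distribution. Given $X=\{x_1<\dots<x_r\}$, a matrix $M\in\mathcal K$ predicts using its block for $(x_1,\dots,x_s)$ and $(x_r,\dots,x_{s+1})$. Its payoff in round $t$ is $\langle P^t,M\rangle$, where $P^t$ is supported on that block and has entries in $[-1,1]$.

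First we show that every quantum labeling is represented in $\mathcal K$. For $\mathbf x=(x_1,\dots,x_j)$, set

$$F_{\mathbf x}^{\mathbf a}=E_{x_j}^{a_j}\cdots E_{x_1}^{a_1}\cdots E_{x_j}^{a_j}.$$

These matrices are positive semidefinite. Summing over $a_1,a_2,\dots$ in turn shows that $\sum_{\mathbf a}F^{\mathbf a}_{\mathbf x}=I$. So the Gram matrix with entries $\tau(F_{\mathbf x}^{\mathbf a}F_{\mathbf y}^{\mathbf b})$ lies in $\mathcal K$. By cyclicity of the trace, its prediction on $X$ is $E|_X$.

Let $\Psi(M)=\log\det(I+\lambda M)$. On $\mathcal K$ we have $0\le\Psi(M)\le\lambda\operatorname{tr}M\le\lambda m$. The learner predicts with a maximizer $M^t\in\mathcal K$ of

$$\Phi_t(M)=\Psi(M)+\eta\sum_{t'<t}\langle P^{t'},M\rangle.$$

For $M\in\mathcal K$, the matrix $G=I+\lambda M$ has nonnegative entries, and each diagonal block sums to at most $2\lambda$. Since $P=P^t$ is supported on one block,

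$$\left\|G^{1/2}PG^{1/2}\right\|_F^2=\sum_{i,i',j,j'}P_{ij}P_{i'j'}G_{ii'}G_{jj'}\le4\lambda^2.$$

By Cauchy–Schwarz, the second derivative of $\Psi$ at $M$ in a symmetric direction $\Delta$ is

$$-\lambda^2\left\|G^{-1/2}\Delta G^{-1/2}\right\|_F^2\le-\tfrac14\langle P,\Delta\rangle^2.$$

Put $\xi=\langle P^t,M^{t+1}-M^t\rangle$. Since $M^t$ maximizes $\Phi_t$, this bound gives $\Phi_t(M^{t+1})\le\Phi_t(M^t)-\xi^2/8$. Thus

$$\Phi_{t+1}(M^{t+1})-\Phi_t(M^t)\le\eta\langle P^t,M^t\rangle+\eta\xi-\xi^2/8\le\eta\langle P^t,M^t\rangle+2\eta^2.$$

Sum over $t$, and use $\Phi_1(M^1)\le\lambda m$ and $\Phi_{T+1}(M^{T+1})\ge\eta\sum_t\langle P^t,M\rangle$. The regret against any $M\in\mathcal K$ is then at most $\lambda m/\eta+2\eta T$. Taking $\eta=\sqrt{\lambda m/(2T)}$ gives

$$\sqrt{8\lambda mT}\le4\sqrt{(nk)^{\lceil r/2\rceil}T}.\qquad\blacksquare$$

For $r=2$ the bound also covers every finite-dimensional entangled strategy of two parties who divide the items between them. After purification, such a strategy has outcome probabilities $\operatorname{tr}(\sigma F\sigma F')$, where $\sigma$ is the diagonal matrix of Schmidt coefficients and $F,F'$ are measurement operators. These probabilities are entries of the Gram matrix of the operators $\sigma^{1/2}F\sigma^{1/2}$, which again lies in $\mathcal K$.

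### 4.5. Private information retrieval and simultaneous messages

In two-server private information retrieval, two non-communicating servers hold the same database. A user sends a query to each and must recover a chosen bit from their answers. The view of each server must be independent of which bit was chosen.

**Theorem 6** *Let $\kappa=\lceil\log_2(D+1)\rceil$. Suppose that the servers share $2^\kappa+\kappa$ EPR pairs, prepared independently of the $D$-bit database. Then there is a one-round, zero-error, perfectly private scheme in which each query and each answer consists of $\kappa$ classical bits.*

**Proof**

Let $Q=\mathbb F_2^\kappa$, and regard the database, padded if necessary, as a table $w$ on $Q\setminus\{0\}$. To retrieve $w(f)$, the user draws $h\in Q$ uniformly and sends $h$ to one server and $h+f$ to the other. A server that receives $g$ measures its halves of the EPR pairs with $E_{g,Q}$ and returns the resulting character, which takes $\kappa$ bits.

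The measurements are real, so the answers $(\chi,\chi')$ have the distribution in Lemma 1. Hence $\chi(f)\chi'(f)=w(f)$.

Each query is uniform whatever $f$ is, and no local operation of one server changes the reduced state of the other. So each server's view is independent of $f$, even if both deviate from the protocol. ■

Each retrieval consumes the EPR pairs, so the saving is in communication only.

The same construction computes the generalized addressing function $(w,h,h')\mapsto w(h+h')$, where $w:Q\to\{+1,-1\}$ and $h,h'\in Q=\mathbb F_2^\kappa$. In this problem three players each see two of the three inputs, and each sends one message to a referee. With entanglement, the two players who see $w$ send $\chi$ and $\chi'$, and one of them also sends $w(0)$. The third player sends $h+h'$. This uses $3\kappa+1$ bits and never errs.

Without entanglement, $\Omega(2^{\kappa/2})$ bits are needed [Babai et al. (2003)]. We recall why this holds even with shared randomness and bounded error. Choose $w$ uniformly. Choose $h$ and $h'$ uniformly from two subspaces of size $d=2^{\lfloor\kappa/2\rfloor}$ that meet only in $0$, and fix the players' randomness. If messages have $\beta$ bits, the referee's $d\times d$ matrix of outputs is determined by the $2d$ messages of the players who see $w$. It therefore takes at most $2^{2d\beta}$ values as $w$ varies. The correct answers are $d^2$ independent signs, so by the maximal inequality for sums of random signs the success probability is at most $\frac12+\sqrt{\beta\ln(2)/d}$.

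Shared entanglement thus gives an exponential saving in classical simultaneous communication for a total function of three players' inputs.
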